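# Exact Second-Order Rates of Energy Harvesting Channels: Dependent Arrivals and Non-Gaussian Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest code size, at a fixed probability of error, for a transmitter that harvests energy into an infinite buffer. For the additive white Gaussian noise (AWGN) channel we prove bounds that match at the scale on which the harvested energy fluctuates. They hold for every stationary ergodic arrival process with finite positive mean, with no independence or variance assumption. For stationary arrivals whose centred partial sums are almost surely $o(k^{3/4})$ in both time directions, the law of the total energy alone determines the second-order term. The exponent $3/4$ cannot be increased. For every discrete memoryless channel with a zero-energy symbol and i.i.d. arrivals of finite variance, we identify the coefficient of $\sqrt n$ through a Brownian control problem. This coefficient is not a Gaussian quantile in general. It can be positive at any error probability above $1/4$, and it is never positive at or below $1/4$.

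## I. Introduction

An energy harvesting (EH) transmitter can spend only the energy it has already collected. With an infinite buffer this restriction does not reduce capacity. For the AWGN channel, this was shown by Ozel and Ulukus [2] for i.i.d. arrivals and by Rajesh, Sharma and Viswanath [3] for stationary ergodic arrivals. The effect of harvesting therefore first appears in the second-order term of the maximal code size.

Without harvesting, that term is known from Strassen [7], Hayashi [8], Polyanskiy, Poor and Verdú [9], and Kostina and Verdú [10]. With i.i.d. arrivals of finite variance, Fong, Tan and Yang [4] achieved a backoff of $O(\sqrt{n\log n})$. Shenoy and Sharma [1, Theorems 1 and 2] gave achievability and converse bounds of order $\sqrt n$, with different coefficients, for the AWGN channel and for discrete memoryless channels (DMCs). Fong, Tan and Özgür [5] improved the achievable AWGN coefficient and treated block i.i.d. arrivals. Fong, Yang and Yener [6] improved it further at high signal-to-noise ratio by transmitting slightly below the mean arrival rate. These works all leave a gap in the second-order term, and all assume independent arrivals or blocks.

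### A. Main Contributions

We make the main theorems of [1] exact and weaken their hypotheses.

For the EH-AWGN channel, Theorem 1 gives matching bounds without independence or a finite variance. Explicit expansions follow for weakly dependent, long-range dependent, heavy-tailed and block i.i.d. arrivals. The theorem also locates the point, at exponent $3/4$, where the total harvested energy stops being the only relevant statistic.

For the EH-DMC, Theorems 2 and 3 give matching bounds with no assumption of uniqueness, differentiability or positive dispersion. Two effects appear that the AWGN channel does not have.

1. At a corner of the capacity-cost function, the running minimum of the harvested energy enters the answer.
2. When optimal inputs have different variances, the encoder gains by choosing among them according to the energy seen so far.

It is conjectured in [1], from examples, that a larger arrival variance lowers the rate. At second order and for error probability below $1/2$, we confirm this for the channels plotted there. The second effect shows that it fails for general DMCs.

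Several ideas are borrowed. The silent initial phase is from [2], and backing off the power is from [6]. Adapting the code to the harvested energy appears in [5] for blocks of linear length. Switching between inputs of low and high variance is the timid/bold method of Wagner, Shende and Altuğ [12]. They drive it by output feedback, whereas here the arrivals drive it. Related mixtures of normal laws occur for channels with state [11] and under mean and variance cost constraints [13].

## II. Preliminaries

### A. Basic notation

Logarithms are natural. $\Phi$ is the standard normal distribution function, and $N$ is a standard normal variable independent of everything else. We write $\pi(f)$ for the mean of $f$ under $\pi$, and $\pi W$ for the output law of a channel $W$ with input law $\pi$. The symbols $O_p$ and $o_p$ denote orders in probability, and $\Rightarrow$ denotes convergence in law. The quantile function of a nondecreasing function $F$ is $\varepsilon\mapsto\sup\{r:F(r)\le\varepsilon\}$.

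### B. Energy harvesting channels and probability of error

A memoryless channel $W$ has an energy function $\Lambda\ge0$ and a symbol $x_0$ with $\Lambda(x_0)=0$. The arrivals $E_i\ge0$ are independent of the message $U$ and of the channel noise. The input $X_i$ is a function of $(U,E_1,\dots,E_i)$ and must satisfy
$$\sum_{i\le k}\Lambda(X_i)\le\sum_{i\le k}E_i,\qquad 1\le k\le n. \tag{1}$$
The decoder sees only the channel output. $M^*(n,\varepsilon)$ is the largest number of messages with maximal probability of error at most $\varepsilon$. All our results hold for the average criterion too.

Let $P>0$ be the mean arrival rate, and put
$$A_0=0,\qquad A_k=\sum_{i\le k}(E_i-P).$$
Let $C(p)$ be the capacity at average cost at most $p$, and write $C=C(P)$. A *scale* is a sequence $a_n$ with $\sqrt n\le a_n=o(n)$.

Our matching bounds take the following form. For all $\varepsilon\in(0,1)$ and $0<\eta<\min(\varepsilon,1-\varepsilon)$, and all large $n$,
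$$q_n(\varepsilon-\eta)-\eta a_n\ \le\ \log M^*(n,\varepsilon)-nC\ \le\ q_n(\varepsilon+\eta)+\eta a_n. \tag{2}$$
Here $q_n$ is the quantile function of a function $F_n$ that is specified for each channel.

### C. Energy Harvesting AWGN channel

Here $Y_i=X_i+Z_i$ with $Z_i$ standard normal, and $\Lambda(x)=x^2$. Other noise variances follow by scaling. Put
$$C(p)=\tfrac12\log(1+p),\qquad \lambda=\frac1{2(1+P)},\qquad V=\frac{P(P+2)}{2(1+P)^2}.$$
The fluctuation of the arrivals within distance $t$ of the two ends of the block is
$$\omega_n(t)=\max_{0\le k\le\min(t,n)}\max\{|A_k|,\ |A_n-A_{n-k}|\}.$$

**Definition 1.** The arrivals, whose law may depend on $n$, are *regular at scale $a_n$* if there are deterministic nondecreasing functions $w_n$ such that
$$\Pr[\omega_n(t)\le w_n(t)\text{ for all }t\ge a_n]\to1,\qquad \int_{a_n}^\infty\frac{w_n(t)^2}{t^2}\,dt=o(a_n). \tag{3}$$

By monotonicity, (3) gives $w_n(t)^2/t=o(a_n)$ uniformly in $t\ge a_n$. In particular $A_n=o_p(n)$.

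**Theorem 1.** Consider the EH-AWGN channel.

1. *(Matching bounds)* If the arrivals are regular at scale $a_n$, then (2) holds with
$$F_n(r)=\Pr[\lambda A_n+\sqrt{nV}\,N\le r].$$
2. *(Scope)* The arrivals are regular at scale $a_n$ in each of these cases.
   - (a) They are stationary and ergodic, and $\max_{k\le n}|A_k|=O_p(a_n)$. Every stationary ergodic process with mean $P$ has such a scale.
   - (b) They are stationary, $a_n=\sqrt n$, and both $\sum_{i=1}^k(E_i-P)$ and $\sum_{i=1}^k(E_{-i}-P)$ are almost surely $o(k^{3/4})$.
   - (c) They are constant on blocks of length $L=o(n)$ and i.i.d. across blocks with finite variance, and $a_n=\sqrt{nL}$.
3. *(Sharpness of $3/4$)* There is a bounded stationary ergodic process with $A_n=O_p(1)$ for which both sums in (b) are almost surely $O(k^{3/4}\log^3k)$, and yet
$$\log M^*(n,\varepsilon)\le nC-c\sqrt n\log^2n$$
for some $c>0$, every $\varepsilon\in(0,1)$ and all large $n$.

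Part 1 is proved in Sections III and VI-A, part 2 in Appendix A, and part 3 in Section VI-B. Convergence in law implies convergence of quantiles at continuity points, which gives the following.

**Corollary 1.** Suppose the arrivals are regular at scale $a_n$.

1. If $a_n=\sqrt n$ and $A_n/\sqrt n\Rightarrow\mathcal N(0,\sigma^2)$, then
$$\log M^*(n,\varepsilon)=nC+\sqrt{n(V+\lambda^2\sigma^2)}\,\Phi^{-1}(\varepsilon)+o(\sqrt n).$$
2. If $a_n/\sqrt n\to\infty$ and $A_n/a_n$ has a limit law with quantile function $q$, then at every continuity point $\varepsilon$ of $q$,
$$\log M^*(n,\varepsilon)=nC+\lambda a_nq(\varepsilon)+o(a_n).$$
3. In case (c), with $\sigma^2=\operatorname{Var}E_1$,
$$\log M^*(n,\varepsilon)=nC+\sqrt{n(V+\lambda^2\sigma^2L)}\,\Phi^{-1}(\varepsilon)+o(\sqrt{nL}).$$

For i.i.d. arrivals, $V+\lambda^2\sigma^2$ is the constant in the converse of [1]. Part 1 applies to any stationary process that satisfies the central limit theorem and has $\operatorname{Var}A_k=O(k)$. Indeed, such a process has $A_k=o(\sqrt k\log^2k)$ almost surely [15], as does its time reversal, so (b) holds.

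Part 2 applies, through (a), to i.i.d. arrivals attracted to a stable law of index in $(1,2)$. It also applies to stationary ergodic arrivals whose partial-sum process converges to fractional Brownian motion with Hurst index in $(1/2,1)$.

*Remark.* The converse constant printed in the arXiv version of [5, eq. (26)] is $\lambda\sqrt{2P^2+\mathbb E[E_1^2]}\,\Phi^{-1}(\varepsilon)$. For $\varepsilon<1/2$ it conflicts with part 3, for instance when $L\to\infty$, or when $L=1$ and $P>4$. That statement cannot hold as printed. Constant arrivals are block i.i.d. for every $L$, so it would force a backoff of order $\sqrt{nL}$ on a channel whose backoff is $O(\sqrt n)$.

### D. DMC with cost constraints

Let the alphabets be finite. The function $C(p)$ is concave and nondecreasing. Let $\lambda_-\ge\lambda_+\ge0$ be its left and right derivatives at $P$, and put $\lambda=(\lambda_-+\lambda_+)/2$. We call $P$ *smooth* if $\lambda_-=\lambda_+$, and a *corner* otherwise.

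Let $\Pi$ be the set of input laws that attain $C(P)$, and let $Q$ be their common output law. Let $d(x)$ and $v(x)$ be the mean and variance of $\log(W(Y|x)/Q(Y))$ when $Y\sim W(\cdot|x)$. Let $V_{\min}$ and $V_{\max}$ be the extreme values of $\pi(v)$ over $\Pi$.

For every $\mu\in[\lambda_+,\lambda_-]$, each member of $\Pi$ maximizes $I(\pi;W)-\mu\pi(\Lambda)$. The Kuhn–Tucker conditions therefore give
$$d(x)\le C+\mu(\Lambda(x)-P)\qquad\text{for all }x\text{ and all }\mu\in[\lambda_+,\lambda_-]. \tag{4}$$
Since $I(\pi;W)=\pi(d)-D(\pi W\|Q)$, the continuous function
$$\Delta(\pi)=C+\lambda(\pi(\Lambda)-P)-I(\pi;W)$$
is nonnegative. Its zero set is the polytope
$$\Pi_\lambda=\{\pi:\ \pi W=Q,\ \ d(x)=C+\lambda(\Lambda(x)-P)\text{ on the support of }\pi\}. \tag{5}$$
The set $\Pi$ consists of those $\pi\in\Pi_\lambda$ with $\pi(\Lambda)\le P$, with equality if $\lambda>0$. At a corner, (4) forces $\Lambda(x)=P$ on the support of every $\pi\in\Pi_\lambda$.

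Define the convex polygon, possibly degenerate,
$$\mathcal K=\{(\pi(\Lambda),\pi(v)):\pi\in\Pi_\lambda\}.$$
A sequence $(c_i,v_i)_{i\le m}$ in $\mathcal K$ is *admissible* if $\sum_{i\le k}c_i\le kP$ for all $k\le m$, with equality at $k=m$ when $\lambda>0$. The average of its $v_i$ then lies in $[V_{\min},V_{\max}]$. The coordinate $c_i$ is needed because, when $C(p)$ is affine near $P$, the encoder can postpone spending an amount of energy of order $n$ without loss.

### E. Energy Harvesting DMC

A *control* is an admissible sequence of length $n$ whose $i$th term is a function of $E_1,\dots,E_{i-1}$. Put
$$J_n=\lambda_+A_n+(\lambda_--\lambda_+)\min_{0\le k\le n}A_k .$$

**Theorem 2.** Consider an EH-DMC with stationary ergodic arrivals, and a scale $a_n$ with $\max_{k\le n}|A_k|=O_p(a_n)$. If $P$ is a corner, assume also that for every fixed $\kappa$,
$$\max\{A_j-A_k:\ 0\le j\le k\le n,\ k-j\le\kappa a_n\}=o_p(a_n). \tag{6}$$
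Then (2) holds with
$$F_n(r)=\inf_{\text{controls}}\Pr\Big[J_n+\Big(\sum_{i\le n}v_i\Big)^{1/2}N\le r\Big].$$

For i.i.d. arrivals of variance $\sigma^2$ this has a limit. Let $B$ be a standard Brownian motion on $[0,1]$. A *Brownian control* is a process $(c_t,v_t)\in\mathcal K$, progressively measurable with respect to $B$, such that $\int_0^tc_s\,ds\le tP$ for all $t$, with equality at $t=1$ when $\lambda>0$. Put
$$J=\sigma\Big(\lambda_+B_1+(\lambda_--\lambda_+)\min_{t\le1}B_t\Big),\qquad F(r)=\inf\Pr\Big[J+\Big(\int_0^1v_t\,dt\Big)^{1/2}N\le r\Big],$$
where the infimum is over Brownian controls. Let $r^*$ be the quantile function of $F$. Write $V_\varepsilon=V_{\min}$ for $\varepsilon\le1/2$ and $V_\varepsilon=V_{\max}$ otherwise.

**Theorem 3.** For every EH-DMC with i.i.d. arrivals of mean $P>0$ and variance $\sigma^2<\infty$, and every $\varepsilon\in(0,1)$,
$$\log M^*(n,\varepsilon)=nC+\sqrt n\,r^*(\varepsilon)+o(\sqrt n). \tag{7}$$
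Moreover:

1. If $V_{\min}=V_{\max}$, then $r^*$ is the quantile function of $J+\sqrt{V_{\min}}\,N$.
2. If $P$ is smooth, then $r^*(\varepsilon)\ge\sqrt{V_\varepsilon+\lambda^2\sigma^2}\,\Phi^{-1}(\varepsilon)$. Equality holds if $\lambda\sigma=0$ or $V_{\min}=V_{\max}$. Otherwise the inequality is strict for every $\varepsilon$.
3. If $\varepsilon\le1/4$, then $r^*(\varepsilon)\le0$. For every $\varepsilon>1/4$ there are a DMC and bounded i.i.d. arrivals with $r^*(\varepsilon)>0$.

Theorem 2 is proved in Sections IV and VII, and Theorem 3 in Section VIII.

### F. Encoder and Decoder

Our encoders change their input law during the block, and the decoder tries every possible sequence of changes.

Take input laws $\pi_p$ indexed by a parameter $p$. A *pre-codeword* is a random array $\xi_i(p)$, i.i.d. in $i$, with $\xi_i(p)\sim\pi_p$. A *schedule* is a sequence $(p_1,\dots,p_n)$ with values in a fixed finite set $\mathcal S$, where $p_i$ depends only on the arrivals and pre-codeword entries before slot $i$. Feed $X_i=\xi_i(p_i)$ to the channel. Let $\mathcal O$ be the event that (1) fails, and put
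$$\imath=\sum_{i\le n}\log\frac{W(Y_i|X_i)}{\pi_{p_i}W(Y_i)}.$$

**Lemma 1.** For each $M$ there is a code with $M$ messages that satisfies (1) and has average error at most
$$\Pr[\mathcal O]+\Pr[\imath\le\log(Mn|\mathcal S|)]+1/n.$$

*Proof.* Give the messages independent pre-codewords. The encoder follows the schedule, but sends $x_0$ from the first slot at which (1) would fail. The decoder looks for a unique message whose sum of log-ratios exceeds $\log(Mn|\mathcal S|)$ for some member of $\mathcal S$. A ratio with zero denominator is read as zero.

For a wrong message, a fixed member of $\mathcal S$ and a fixed output, the product of the ratios has mean at most one. By Markov's inequality and the union bound, some wrong message passes with probability at most $1/n$. The other two terms bound the probability that the true message does not pass. Finally, fix a codebook that is no worse than average. ∎

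Consequently, the lower bound in (2) follows once we have, for each $\theta>0$, all large $n$ and all $r$, a schedule with $\log|\mathcal S|=o(a_n)$ and
$$\Pr[\mathcal O]+\Pr[\imath\le nC+r-\theta a_n]\le F_n(r)+\theta. \tag{8}$$
To see this, take $r=q_n(\varepsilon-\eta)-1$ and $\theta=\eta/4$. Lemma 1 gives average error at most $\varepsilon-\eta/2$. At least a fraction $\eta/2$ of the messages then have error at most $\varepsilon$, and we keep those.

From now on we write $a$ for $a_n$.

## III. Finite Blocklength Achievability Bound for EH-AWGN

Take $\xi_i(p)=\sqrt p\,\gamma_i$ with $\gamma_i$ i.i.d. standard normal. The encoder tracks
$$\tilde A_k=\sum_{i\le k}(E_i-P\gamma_i^2)=A_k-P\sum_{i\le k}(\gamma_i^2-1).$$
This process also satisfies (3). By the law of the iterated logarithm it suffices to add $\min(t,n)^{2/3}$ to $w_n$, and the integral in (3) for this added function is $O(n^{1/3})=o(a)$. Call the new envelope $w$, and set $w(t)=w(a)$ for $t<a$. Let $\mathcal G$ be the event that $w$ bounds the fluctuations of $\tilde A$ as in (3). Then $\Pr[\mathcal G]\to1$.

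### A. Blocks and saving phase

Fix a small $\rho>0$. Let $h$ be the largest integer with $2^{-h}n\ge\rho a$. Cut $[0,n]$ at the points $\lceil2^{-i}n\rceil$ for $1\le i\le h$ and $n-\lceil2^{-i}n\rceil$ for $2\le i\le h$. This gives $0=t_0<\dots<t_m=n$, with $m=O(\log n)$ blocks of lengths $\ell_j=t_j-t_{j-1}$. For large $n$:

- $\ell_1$ and $\ell_m$ lie in $[\rho a,3\rho a]$;
- neighbouring lengths have ratio at most $7/3$;
- block $j$ lies within distance $3\ell_j$ of $0$ or of $n$.

On $\mathcal G$, the oscillation of $\tilde A$ on $[t_{j-1},t_j]$ is therefore at most $z_j:=2w(3\ell_j)$. Put $z_{m+1}=0$.

The first block is silent.

### B. Transmit phase

Define the integer targets
$$G_j=\lfloor\tilde A_{t_{j-1}}-z_j-z_{j+1}\rfloor,\qquad 1\le j\le m.$$
In each slot $i$ of block $j\ge2$, use the power
$$p_i=P+(G_j-G_{j-1})/\ell_j ,$$
which is known when the block begins. On $\mathcal G$,
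$$|G_j-G_{j-1}|\le2z_{j-1}+z_{j+1}+1\le\lceil6w(7\ell_j)+1\rceil .$$
Off $\mathcal G$, we clip the increment used in $p_i$ to this range.

We have $w(7\ell)^2/\ell\le14\int_{7\ell}^{14\ell}w(t)^2t^{-2}dt$, and the intervals $[7\ell_j,14\ell_j]$ have bounded overlap. Hence, surely,
$$\sum_{i>t_1}(p_i-P)^2=O\Big(1+\int_{\rho a}^\infty\frac{w(t)^2}{t^2}dt\Big)=o(a). \tag{9}$$
Every block has length at least $\rho a/2$, so (9) gives $p_i\to P$ uniformly over $i>t_1$. In particular these powers are positive. A schedule is specified by $O(\log n)$ integers of size at most $n$, so $\log|\mathcal S|=O(\log^2n)$.

We now bound the outage probability. Let $G(k)$ interpolate linearly between the values $G(t_j)=G_j$. On $\mathcal G$, for $k$ in block $j\ge2$, both $G_{j-1}$ and $G_j$ are at most $\tilde A_k$. Hence $G(k)\le\tilde A_k$. On $\mathcal G$, the energy left after slot $k>t_1$ equals
$$[\tilde A_k-G(k)]+G_1+P\sum_{i\le t_1}\gamma_i^2-\sum_{t_1<i\le k}(p_i-P)(\gamma_i^2-1).$$
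The bracket is nonnegative, and $|G_1|=o(a)$. The third term is at least $P\rho a-o_p(a)$. The last sum is a martingale, and its maximum modulus is $o_p(\sqrt a)$ by (9) and Doob's inequality. Thus $\Pr[\mathcal O]\to0$.

### C. Lower bound derivation

Direct calculation gives
$$\imath=\sum_{i>t_1}C(p_i)+\sum_{i>t_1}\frac{p_i(\gamma_i^2-Z_i^2)+2\sqrt{p_i}\,\gamma_iZ_i}{2(1+p_i)}.$$
On $\mathcal G$, Taylor's theorem and (9) show that the first sum is
$$(n-t_1)C+\lambda(G_m-G_1)+o(a)=(n-t_1)C+\lambda\tilde A_n+o(a).$$
Replacing $p_i$ by $P$ in the second sum changes it by a martingale of variance $o(a)$. Extending the resulting sum to $i\le t_1$ changes it by $O_p(\sqrt a)$. The terms in $\gamma_i^2$ now cancel against those in $\tilde A_n$, and we obtain
$$\imath\ge nC+\lambda A_n+\lambda\sum_{i\le n}\big[P(1-Z_i^2)+2\sqrt P\,\gamma_iZ_i\big]-3\rho aC-o_p(a).$$
The summands, including the factor $\lambda$, are i.i.d. with mean zero and variance $\lambda^2(2P^2+4P)=V$. They are independent of $A_n$. The central limit theorem gives (8), uniformly in $r$, once $3\rho C<\theta$. ∎

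## IV. Finite Blocklength Achievability Bound for EH-DMC

### A. Two lemmas

The first lemma repairs a nearly admissible sequence without looking ahead.

**Lemma 2.** There is a constant $\Gamma$, depending only on $\mathcal K$, with the following property. For each $m$, some causal map sends every sequence $(c_i,v_i)_{i\le m}$ in $\mathcal K$ to an admissible sequence $(c_i',v_i')_{i\le m}$. If $\beta\ge0$ satisfies
$$\sum_{i\le k}(c_i-P)\le\beta\ \text{ for all }k,\qquad\text{and, when }\lambda>0,\qquad\sum_{i\le m}(c_i-P)\ge-\beta,$$
then $\sum_i|v_i'-v_i|\le\Gamma\beta$.

*Proof.* See Appendix B. ∎

We use it to *coarsen* a control to $K$ steps. View the control as a function on $[0,1]$. For $3\le j\le K$, let the $j$th pair be its average over $((j-3)/K,(j-2)/K]$. Let the first two pairs be a fixed point of $\mathcal K$, and apply Lemma 2, which holds here with $\beta=O(1)$. The result is admissible, and its $j$th pair is known by time $(j-2)^+/K$. Its average variance differs from that of the original control by $O(1/K)$, surely. The same construction applies to Brownian controls.

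**Lemma 3.** Given $\theta,b>0$, there is $\beta>0$ such that the following holds for large $n$. Let $S$ be a sum of independent centred variables bounded by $b$, and let $\tau\ge0$ satisfy $|\operatorname{Var}S-\tau|\le\beta n$. Then for all $y$,
$$\Pr[\sqrt\tau N\le y-\theta\sqrt n]-\theta\le\Pr[S\le y]\le\Pr[\sqrt\tau N\le y+\theta\sqrt n]+\theta .$$

*Proof.* Compare $S$ with $\sqrt{\operatorname{Var}S}\,N$. Use the Berry–Esseen theorem if $\operatorname{Var}S\ge\sqrt n$, and Chebyshev's inequality otherwise. Then use $|\sqrt{\operatorname{Var}S}-\sqrt\tau|\le\sqrt{\beta n}$. ∎

### B. The schedule

Fix $\theta$. Choose a large $H\ge1$, then a small $\rho\in(0,1)$, then $\delta\in(0,P)$ such that
$$C(P-\delta)\ge C-(\lambda_-+\rho)\delta,\qquad C(P+\delta)\ge C+(\lambda_+-\rho)\delta. \tag{10}$$
Let $\pi^-$ and $\pi^+$ attain $C(P-\delta)$ and $C(P+\delta)$. A slot that uses $\pi^-$ is a *saving slot*, and $s_k$ counts the saving slots up to time $k$.

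Take a control whose probability is within $\theta/4$ of the infimum $F_n(r)$, and coarsen it to $K$ steps, with $K$ large. Realize each of the $K$ pairs, up to $O(1/n)$, by a law from a fixed subset of $\Pi_\lambda$ of size polynomial in $n$.

Put $T=\lceil5Ha/\delta\rceil$ and $n'=n-T$. The schedule has four phases.

1. *Silence.* Send $x_0$ for $n_0=3\rho a/P+O(K)$ slots. The $O(K)$ term is chosen to make the length of phase 3 a multiple of $K$.
2. *Saving, only if $P$ is smooth.* Use $\pi^-$ for $\lceil2Ha/\delta\rceil$ slots.
3. *Main phase, up to slot $n'$.* Use the $K$ laws on $K$ equal segments. Each law is known in time, because the other phases have length $o(n)$.

   If $P$ is a corner, also cut this phase into frames of $\lceil\rho a/\delta\rceil$ slots. The frame that starts after slot $k$ uses $\pi^-$ instead if $A_k+\delta s_k<0$ and $\delta s_k\le Ha$.

   Call the non-saving slots of this phase *ordinary*. Let $R_k$ be the sum of $\Lambda(X_i)-\pi_{p_i}(\Lambda)$ over ordinary slots $i\le k$, and put
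   $$D_k=A_k+\delta s_k-R_k .$$
4. *Spending.* Use $\pi^+$ for $u=\min(T,\lfloor D_{n'}^+/\delta\rfloor)$ slots, and a fixed member of $\Pi$ for the rest.

The number of saving frames is bounded, so $|\mathcal S|$ is polynomial in $n$.

### C. Outage

At a corner $R_k=0$. In general $R_k$ is a martingale with bounded increments. We may therefore fix $H$, independently of $\rho$, $\delta$, $K$ and the control, so that for large $n$
$$\max_k|A_k|\le Ha,\qquad\max_k|R_k|\le Ha \tag{11}$$
with probability at least $1-\theta/8$. We work on this event and discard further events of vanishing probability.

By stationarity and the ergodic theorem, the oscillation of $A_k$ during phases 1, 2 and 4 is $o_p(a)$. The saving slots and phase 4 together contain $O(a)$ slots. Their cumulative cost and information density are therefore within $O_p(\sqrt a)$ of the sums of the conditional means.

We claim that $D_k\ge-2\rho a$ for all $k\le n'$. In phases 1 and 2 this follows from $A_k=o_p(a)$. In phase 3 there are two cases.

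- If $P$ is smooth, then $\delta s_k\ge2Ha$, and the claim follows from (11).
- If $P$ is a corner, then by (6), $A_k$ falls by at most $\rho a$ within any frame. On (11), $D_k<0$ implies $\delta s_k\le Ha$. So a full frame that starts with $D_k<0$ is a saving frame and ends no lower than it started. A frame that starts with $D_k\ge0$ ends at or above $-\rho a$. By induction $D_k\ge-\rho a$ at the start of every frame, which proves the claim.

By admissibility, the energy left after slot $k\in[n_0,n']$ is at least $n_0P+D_k-o_p(a)$. During phase 4 it is at least $n_0P+D_{n'}-\delta u-o_p(a)$. Both quantities are at least $\rho a-o_p(a)$. Hence $\Pr[\mathcal O]\le\theta/8+o(1)$.

### D. Lower bound derivation

By (5), an ordinary slot contributes $C+\lambda(\Lambda(X_i)-P)+\zeta_i$ to $\imath$, where
$$\zeta_i=\log\frac{W(Y_i|X_i)}{Q(Y_i)}-d(X_i).$$
The terms $\lambda(\Lambda(X_i)-P)$ sum to $\lambda_+R_{n'}+O(1)$. At a smooth point this is the terminal condition in the definition of admissibility. At a corner these terms and $R_{n'}$ all vanish. With $s=s_{n'}$, (10) gives
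$$\imath\ge(n-n_0)C+\lambda_+R_{n'}-(\lambda_-+\rho)\delta s+(\lambda_+-\rho)\delta u+\sum\zeta_i-o_p(a).$$

On (11) we have $D_{n'}\le5Ha$, so
$$\delta u\ge A_n+\delta s-R_{n'}-o_p(a).$$
At a corner, the rule that triggered the last saving frame gives $\delta s\le-\min_kA_k+\rho a+\delta$. In both cases it follows that
$$\imath\ge nC+J_n+\sum\zeta_i-O(\rho Ha)-o_p(a),$$
where the implied constant depends only on the channel and $P$.

Given the arrivals, the laws used in phase 3 are deterministic. The $\zeta_i$ are then independent, centred and bounded. Their total variance is $\sum_{i\le n}v_i+O(n/K)+o(n)$, where $v_i$ belongs to the original control. Applying Lemma 3 conditionally on the arrivals, with $K$ large and $\rho H$ small, proves (8). ∎

## V. A General Converse

We use the following form of the bounds in [8], [9] and [14]. Energy harvesting versions appear in [1] and [5].

**Lemma 4.** Let $Q^{(n)}$ be any output law, and put $\jmath=\log\big(W^n(\mathbf Y|\mathbf X)/Q^{(n)}(\mathbf Y)\big)$. Every code with $M$ messages and average error at most $\varepsilon$ satisfies
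$$\varepsilon\ge\Pr[\jmath\le\log(M/n)]-1/n.$$

*Proof.* The decoding sets $\mathcal D_1,\dots,\mathcal D_M$ are disjoint and do not depend on the arrivals. The probability of decoding correctly while $\jmath\le\log(M/n)$ is thus at most $M^{-1}\sum_m(M/n)Q^{(n)}(\mathcal D_m)\le1/n$. ∎

Put $r=q_n(\varepsilon+\eta)+1$, so that $F_n(r)>\varepsilon+\eta$. By Lemma 4, the upper bound in (2) follows if, for each $\theta>0$ and large $n$, some $Q^{(n)}$ satisfies
$$\Pr[\jmath\le nC+r+\theta a]\ge F_n(r)-\theta \tag{12}$$
for every code.

We will also use a standard fact about mixtures. If $Q^{(n)}$ is a uniform mixture of polynomially many laws, then $\jmath$ exceeds the log-likelihood ratio against any one of them by at most $O(\log n)$.

## VI. Finite Blocklength Converse Bound for EH-AWGN

### A. The upper bound in Theorem 1

Take $Q^{(n)}=\mathcal N(0,(1+P)I_n)$. Let $\zeta$ be the component of $\mathbf Z$ along $\mathbf X$, or along a fixed direction if $\mathbf X=0$. Then
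$$\jmath=nC+\lambda\big(\|\mathbf X\|^2+2\|\mathbf X\|\zeta-P\|\mathbf Z\|^2\big).$$
By (1), $\|\mathbf X\|^2\le nP+A_n$. The function $x^2+2x\zeta$ is convex, and $A_n=o_p(n)$. So, with probability tending to one, its maximum over $0\le x\le\sqrt{nP+A_n}$ is attained at the right endpoint. Hence
$$\jmath\le nC+\lambda A_n+\lambda\big[2\sqrt{nP}\,\zeta-P(\|\mathbf Z\|^2-n)\big]+o_p(\sqrt n).$$
The variables $\zeta\sim\mathcal N(0,1)$ and $\|\mathbf Z\|^2-\zeta^2\sim\chi^2_{n-1}$ are independent of each other and of the arrivals. The third term, divided by $\sqrt{nV}$, therefore converges in law to $N$ and is independent of $A_n$. This proves (12). ∎

### B. Sharpness of the exponent 3/4

For $j\ge1$, choose a prime $\tau_j\in(2^j,2^{j+1})$ and put $h_j=j2^{3j/4}$. Let the $U_j$ be independent and uniform modulo $\tau_j$. Define
$$g(k)=\sup_j\big(h_j-\operatorname{dist}(k-U_j,\tau_j\mathbb Z)\big)^+,\qquad E_k=P\big(1-g(k)+g(k-1)\big).$$

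By the Borel–Cantelli lemma, almost surely $\operatorname{dist}(U_j,\tau_j\mathbb Z)\ge2^j/j^2$ for all large $j$. Such a $j$ contributes to $g(k)$ only if $|k|\ge2^j/j^2-h_j$. Thus $g$ is finite, and $g(k)=O(|k|^{3/4}\log^3|k|)$ as $|k|\to\infty$.

Since $g$ is 1-Lipschitz, $0\le E_k\le2P$. The process is a factor of the rotation by $(1,1,\dots)$ on $\prod_j\mathbb Z/\tau_j\mathbb Z$. That rotation is ergodic because the primes are distinct. Finally, $A_k=P(g(0)-g(k))$ is $O_p(1)$ by stationarity. This also shows that the mean is $P$.

Given $n$, choose $j$ with $n/16<2^j\le n/8$, and put $b=Ph_j/2=\Theta(n^{3/4}\log n)$. Some $k\in[n/4,n/2]$ has $g(k)\ge h_j$. With probability tending to one, this $k$ satisfies $A_k\le-b$.

For each $k\in[n/4,n/2]$, let $Q_k$ be the centred Gaussian product law with variance $1+p'$ up to slot $k$ and $1+p''$ afterwards, where
$$p'=P-b/k,\qquad p''=P+b/(n-k).$$
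Let $Q^{(n)}$ be the uniform mixture of these laws. Given the message and the arrivals, the log-likelihood ratio against $Q_k$ has variance $O(n)$ and mean
$$kC(p')+(n-k)C(p'')+C'(p'')\big(\|\mathbf X\|^2-nP\big)+\big(C'(p')-C'(p'')\big)\Big(\sum_{i\le k}X_i^2-kp'\Big).$$
If $A_k\le-b$, the last term is nonpositive by (1). The preceding term is at most $|A_n|$. By strong concavity of $C$ near $P$, the first two terms total at most $nC-c_0b^2/n$ for some $c_0>0$.

So, with probability tending to one, $\jmath\le nC-c_0b^2/(2n)$. Since $b^2/n=\Theta(\sqrt n\log^2n)$, Lemma 4 proves part 3 of Theorem 1. ∎

## VII. Finite Blocklength Converse Bound for EH-DMC

Fix a large $K$, and split the block into $K$ segments whose lengths $n_j$ differ by at most one. Let $Q^{(n)}$ be the uniform mixture of $Q^n$ and all products $\prod_j(\pi_jW)^{n_j}$ in which $\pi_j$ is an $n_j$-type. There are polynomially many components.

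The hypothesis of Theorem 2 implies that $r=O(a)$ in (12). It also implies that $\max_k|A_k|\le\sqrt{na}=o(n)$ with probability tending to one. Condition on the message and on arrivals with this property. The input $\mathbf x$ is then fixed. Let $\hat\pi_j$ be its type on segment $j$.

Call $\mathbf x$ *efficient* if every $\hat\pi_j$ is within distance $1/K$ of $\Pi_\lambda$ and, when $\lambda>0$, its total cost is at least $n(P-1/K)$.

*Inefficient inputs.* The log-likelihood ratio against $\prod_j(\hat\pi_jW)^{n_j}$ has mean
$$\sum_jn_jI(\hat\pi_j;W)=nC+\lambda\Big(\sum_i\Lambda(x_i)-nP\Big)-\sum_jn_j\Delta(\hat\pi_j).$$
By (1) and compactness, this is at most $nC-c_Kn$ for some $c_K>0$ and all large $n$. The variance is $O(n)$, since the variance of the information density of a DMC is bounded uniformly over input laws. Hence the conditional probability of the event in (12) tends to one, uniformly over these inputs.

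*Efficient inputs.* The log-likelihood ratio against $Q^n$ has mean $\sum d(x_i)$ and variance $\sum v(x_i)$. For any $k$, apply (4) with $\lambda_-$ up to slot $k$ and with $\lambda_+$ afterwards:
$$\sum_{i\le n}d(x_i)\le nC+\lambda_+\sum_{i\le n}(\Lambda(x_i)-P)+(\lambda_--\lambda_+)\sum_{i\le k}(\Lambda(x_i)-P).$$
Using (1) and minimizing over $k$ gives
$$\sum_{i\le n}d(x_i)\le nC+J_n. \tag{13}$$

Next, for each message we build a control that reproduces the variance. On segment 1 use a fixed point of $\mathcal K$. On segment $j+1$ use the point of $\mathcal K$ nearest to $(\hat\pi_j(\Lambda),\hat\pi_j(v))$. This point depends only on earlier arrivals. Applying the map of Lemma 2 produces a control $(c_i,v_i)$, defined for all arrival sequences.

For an efficient input, (1) and the bound on $\max_k|A_k|$ show that Lemma 2 applies with $\beta=O(n/K)$. Therefore
$$\sum_iv_i=\sum_iv(x_i)+O(n/K).$$
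Take $K$ large. By (13) and Lemma 3, the conditional probability of the event in (12) is at least
$$\Pr\Big[J_n+\Big(\sum_iv_i\Big)^{1/2}N\le r\ \Big|\ U,E_1,\dots,E_n\Big]-\theta/2 .$$
For large $n$ this bound holds for inefficient inputs too. Averaging over the arrivals gives at least $F_n(r)-\theta$ for every message. This proves (12) and completes the proof of Theorem 2. ∎

## VIII. The Brownian Limit for I.I.D. Arrivals

### A. Proof of (7)

By Donsker's theorem, the hypotheses of Theorem 2 hold with $a_n=\sqrt n$. We first show that, for each $\theta>0$, all large $n$ and all $r$,
$$F(r-\theta)-\theta\le F_n(r\sqrt n)\le F(r+\theta)+\theta. \tag{14}$$

Split both the arrivals and $B$ into $K$ segments. By Donsker's theorem, the rescaled increments of $A$ on a segment can be coupled with the increments of $\sigma B$ on that segment so that their uniform distance is $o_p(1)$. Do this independently for the $K$ segments. Then $J_n/\sqrt n-J=o_p(1)$. Within each segment, either member of the coupled pair can be written as a function of the other member and an independent uniform variable.

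Take a control for either problem and coarsen it to $K$ steps. This changes the square root of its average variance by $O(K^{-1/2})$. Its $j$th pair depends only on segments before $j$. It is thus a control for the other problem, apart from its use of the independent uniform variables. These can be fixed at values that do not increase the probability being minimized. If $K$ does not divide $n$, Lemma 2 with $\beta=O(K)$ corrects the rounding. Taking $K$ and then $n$ large proves (14).

By (2) and (14), it remains to show that $r^*$ is continuous on $(0,1)$. If it were not, $F$ would equal some $\varepsilon\in(0,1)$ on an interval $[r_1,r_2]$ with $r_1<r_2$.

Take controls that approach the infimum at $r_2$, and write $\tau=\int_0^1v_t\,dt$. Along a subsequence, $(J,\tau)$ converges in law. In the limit, $J+\sqrt\tau N$ has mass at least $\varepsilon$ on $(-\infty,r_1]$ and at least $1-\varepsilon$ on $[r_2,\infty)$. It therefore has no mass on $(r_1,r_2)$. This forces $\tau=0$ almost surely, so the support of $J$ has a gap. But that support is the closure of a continuous image of the connected path space, so it is an interval. This contradiction proves (7).

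### B. Proof of parts 1–3

*Part 1.* Every control has $\tau\in[V_{\min},V_{\max}]$. If the endpoints coincide, there is nothing to optimize.

*Part 2.* Here $J=\lambda\sigma B_1$. A constant control with $v=V_\varepsilon$ gives the inequality. If $\lambda\sigma=0$, the best value of $\tau$ is $V_{\min}$ for $r<0$ and $V_{\max}$ for $r\ge0$, so equality holds. If $V_{\min}=V_{\max}$, equality follows from part 1.

In the remaining case, let $r$ be the claimed lower bound. Keep $c_t=P$. Use variance $V_\varepsilon$ up to time $1/2$, and then a value $v'\in\{V_{\min},V_{\max}\}$ chosen from $B_{1/2}$. Given $B_{1/2}$, the probability to be minimized is
$$\Phi\left(\frac{r-\lambda\sigma B_{1/2}}{\sqrt{(V_\varepsilon+v'+\lambda^2\sigma^2)/2}}\right).$$
The choice $v'=V_\varepsilon$ has average $\varepsilon$. However, $V_{\min}$ is strictly better when the numerator is positive, and $V_{\max}$ is strictly better when it is negative. Both signs have positive probability, so the adaptive choice has average below $\varepsilon$. For this fixed control the probability is continuous in the threshold. Hence $r^*(\varepsilon)>r$.

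*Part 3.* We have $J\le\lambda_+\sigma B_1$. So for $r>0$ and any control,
$$\Pr[J+\sqrt\tau N\le r]\ge\tfrac12\Pr[\lambda_+\sigma B_1\le r]>\tfrac14 .$$
The middle expression does not depend on the control. Thus $F(r)>1/4$, and $r^*(\varepsilon)\le0$ for $\varepsilon\le1/4$.

For the other claim, take a channel with $P$ smooth, $\lambda=1$ and $V_{\min}=0<V_{\max}$. One is given in Section IX-C. Keep $c_t=P$, and use variance $0$ up to time $1-t$. Afterwards use $V_{\max}$ if $B_{1-t}<0$, and $0$ otherwise. At $r=0$ the probability is
$$\Pr[B_{1-t}\ge0,\ B_1\le0]+\Pr[B_{1-t}<0,\ \sigma B_1+\sqrt{tV_{\max}}\,N\le0].$$
This tends to $1/4$ as first $\sigma\downarrow0$ and then $t\downarrow0$. Given $\varepsilon>1/4$, fix $t>0$ and $\sigma\in(0,P)$ that make it less than $\varepsilon$. By right continuity it stays below $\varepsilon$ at some $r>0$. Arrivals equal to $P\pm\sigma$ with equal probability therefore give $r^*(\varepsilon)>0$. ∎

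## IX. Examples

In this section the arrivals are i.i.d.

### A. EH-AWGN and EH-BSC

We use parameters from [1], with $P=1$ and $\varepsilon=0.1$. For the AWGN channel with unit noise and $\sigma^2=5$, we get $V+\lambda^2\sigma^2=11/16$. The second-order term is about $-1.06\sqrt n$ nats.

For the binary symmetric channel (BSC) with crossover probability $0.05$, $\Lambda(x)=3x$ and $\sigma^2=0.2$, we get $\lambda\approx0.186$ and $V_{\min}=V_{\max}\approx0.372$. The second-order term is about $-0.79\sqrt n$ nats.

In these examples, and in the erasure example of [1], $P$ is smooth, $\lambda>0$ and the optimal input is unique. For $\varepsilon<1/2$, the coefficient of $\sqrt n$ is therefore strictly decreasing in $\sigma^2$.

### B. A corner

Consider a channel with binary output and five inputs.

- One input has cost $0$ and gives a uniform output.
- Two inputs have cost $e_1$ and form a BSC with crossover probability $\alpha\in(0,1/2)$.
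- Two inputs have cost $e_2$ and are received without error.

Let $C_\alpha$ and $V_\alpha>0$ be the capacity and dispersion of the BSC. Symmetric input laws are optimal, so $C(p)$ is the least concave nondecreasing majorant of the points $(0,0)$, $(e_1,C_\alpha)$ and $(e_2,\log2)$.

Take $P=e_1=1$ and $e_2>(\log2)/C_\alpha$. Then
$$\lambda_-=C_\alpha>\lambda_+=\frac{\log2-C_\alpha}{e_2-1},\qquad V_{\min}=V_{\max}=V_\alpha .$$
For $\sigma>0$ we have $J<\lambda_+\sigma B_1$ almost surely. Part 1 of Theorem 3 then gives $r^*(1/2)<0$, which no normal approximation can produce.

### C. Random arrivals can help

In the same channel, take $P=e_1=C_\alpha$ and $e_2=\log2$. Then $C(p)=\min(p,\log2)$, so $P$ is smooth and $\lambda=1$. The BSC inputs alone are optimal, with variance $V_\alpha$. A mixture of the free input and the noiseless inputs is also optimal, with variance $0$. Hence $V_{\min}=0<V_{\max}$.

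Fix $\varepsilon\in(1/4,1/2)$. Constant arrivals give $r^*(\varepsilon)=0$. By Section VIII-B, random arrivals with the same mean and a small positive variance give $r^*(\varepsilon)>0$.

## X. Discussion of Results and Conclusion

At a smooth point of the capacity-cost function, energy can be saved and later spent at the same exchange rate. A reserve then costs nothing at second order, which is why the AWGN result needs so little from the arrivals. The limit is set by curvature: covering a deficit of size $b$ in the middle of the block costs order $b^2/n$, and this reaches $\sqrt n$ at $b=n^{3/4}$. At a corner the two exchange rates differ, and the encoder pays the difference on its deepest deficit.

We have not determined the size of the remainders, and we have not treated corners when (6) fails. When $V_{\min}<V_{\max}$ and $J\not\equiv0$, the coefficient $r^*$ is characterized by the control problem, but we have no closed form for it.

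## Appendix A: Proof of Theorem 1, Part 2

Suppose first that
$$\omega_n(n)=O_p(a),\qquad\omega_n(\kappa a)=o_p(a)\ \text{ for each fixed }\kappa. \tag{15}$$
Choose $\kappa_n\to\infty$ so slowly that $\Pr[\omega_n(\kappa_na)>a/\kappa_n]\to0$. Put $w_n(t)=a/\kappa_n$ for $t\le\kappa_na$, and $w_n(t)=\kappa_n^{1/4}a$ for larger $t$. This envelope holds with probability tending to one. The integral in (3) is at most $a\kappa_n^{-2}+a\kappa_n^{-1/2}=o(a)$. Thus (15) implies regularity.

*Case (a).* The ergodic theorem gives $\max_{k\le t}|A_k|=o(t)$ almost surely. Hence a suitable scale exists. Applying the same fact to the first $\lfloor\kappa a\rfloor$ slots and, by stationarity, to the last $\lfloor\kappa a\rfloor$ slots gives the second condition in (15). The first is the hypothesis.

*Case (b).* By stationarity, $\sup_{t\ge\sqrt n}\omega_n(t)/\min(t,n)^{3/4}=o_p(1)$. Take $w_n(t)=\delta_n\min(t,n)^{3/4}$ with $\delta_n\to0$ slowly enough. The integral in (3) is $O(\delta_n^2\sqrt n)$.

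*Case (c).* Kolmogorov's inequality gives $\omega_n(t)=O_p(\sqrt{L(t+L)})$. Since $L=o(\sqrt{nL})$, (15) holds. ∎

## Appendix B: Proof of Lemma 2

The construction is a discrete Skorokhod reflection. Let $[c_{\min},c_{\max}]$ be the projection of $\mathcal K$ on the first coordinate. Then $c_{\min}\le P$, and $P\le c_{\max}$ if $\lambda>0$. Put $\bar b_i=(c_{\max}-P)(m-i)$ if $\lambda>0$, and $\bar b_i=\infty$ otherwise.

Start from $b_0=0$. Let $c_i'$ be the real number nearest to $c_i$ for which
$$b_i=b_{i-1}+P-c_i'\in[0,\bar b_i].$$
A decrease gives $c_i'=b_{i-1}+P\in[P,c_i)$. An increase gives $c_i'\in(c_i,c_{\max}]$, because $b_{i-1}\le\bar b_{i-1}$. Thus $c_i'\in[c_{\min},c_{\max}]$.

Let $v_i'$ be the number nearest to $v_i$ with $(c_i',v_i')\in\mathcal K$. The new sequence is causal and admissible. The upper and lower boundaries of a convex polygon are Lipschitz functions of the first coordinate. So $|v_i'-v_i|\le\Gamma_0|c_i'-c_i|$ for a constant $\Gamma_0$.

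It remains to bound the total change in the $c_i$. After the first increase, $b_i$ stays equal to $\bar b_i$ and every later $c_i'$ equals $c_{\max}$. All decreases therefore precede all increases. At the last decrease, say at step $k$, we have $b_k=0$. The decreases thus total $\sum_{i\le k}(c_i-P)\le\beta$.

Increases occur only if $\lambda>0$. In that case $b_m=0$, so their total equals the total decrease minus $\sum_{i\le m}(c_i-P)$. This is at most $2\beta$. The lemma holds with $\Gamma=3\Gamma_0$. ∎
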